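\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{empheq}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=black]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\begin{document}

\title{A Two-Square Lyapunov Function for Accelerated PDHG Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{primal-dual hybrid gradient} (\texttt{PDHG}) algorithm is a standard solver for the generalized \texttt{Lasso} and related composite problems. When the primal function is strongly convex, suitable iteration-varying parameters give $\|x_k-x^\star\|^2=O(1/k^2)$. \citet{zs} prove an explicit form of this rate with a four-term Lyapunov function. We prove their theorem, with the same constant, using a Lyapunov function that is a sum of two squares. Its decrease follows by expanding one of the squares and inserting the two optimality conditions, and the rate is read off from the other. The expansion does not need the usual relation $\theta_k=\tau_{k+1}/\tau_k$, so it also covers their other two settings and improves both rates. For $\theta_k=1$, the rate $O(1/k^{2-\epsilon})$ becomes $O(1/k^2)$. When both functions are strongly convex, the contraction factor becomes smaller.
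\end{abstract}

\section{Introduction}
\label{sec:intro}

Many estimators in statistics and imaging combine a least-squares fit with an $\ell_1$-penalty on a linear transform of the unknown. The model example is the generalized \texttt{Lasso}~\citep{tt},
\[
\min_{x\in\mathbb{R}^{d_1}}\ \frac12\|Ax-b\|^2+\lambda\|Fx\|_1,
\]
where $F\in\mathbb{R}^{d_2\times d_1}$.\footnote{We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.} Its objective has the form $f(x)+g(Fx)$, and $f$ is strongly convex when $A$ has full column rank. In terms of the conjugate $g^\star$, one looks for a saddle point $(x^\star,y^\star)$ of
\begin{equation}
\label{eq:saddle}
\min_{x\in\mathbb{R}^{d_1}}\max_{y\in\mathbb{R}^{d_2}}\ \Phi(x,y):=f(x)+\langle Fx,y\rangle-g^\star(y).
\end{equation}
The \texttt{PDHG} algorithm of \citet{cp}, with step sizes $\tau_k,\sigma_k$ and extrapolation parameter $\theta_k$, is the iteration
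\begin{subequations}
\label{eq:pdhg}
\begin{empheq}[left=\empheqlbrace]{align}
&x_{k+1}=\argmin_{x}\left\{f(x)+\langle Fx,y_k\rangle+\frac{1}{2\tau_k}\|x-x_k\|^2\right\},\label{eq:pdhg-x}\\
&\overline{x}_{k+1}=x_{k+1}+\theta_k(x_{k+1}-x_k),\\
&y_{k+1}=\argmin_{y}\left\{g^\star(y)-\langle F\overline{x}_{k+1},y\rangle+\frac{1}{2\sigma_k}\|y-y_k\|^2\right\}.\label{eq:pdhg-y}
\end{empheq}
\end{subequations}
Its \emph{acceleration setting} is $\tau_{k+1}\sigma_k=s^2$ and $\theta_k=\tau_{k+1}/\tau_k$.

Suppose that $f$ is $\mu$-strongly convex, $s\|F\|<1$, and $\tau_k=1/(ck)$ with $0<c<\mu$. In the acceleration setting, the main theorem of \citet[Theorem~4.2]{zs} states that
\begin{equation}
\label{eq:target}
\|x_k-x^\star\|^2\le\frac{2\mathcal{E}(K_0)}{c^2k^2}\qquad\text{for all }k\ge K_0:=\left\lceil\frac{c}{2\mu-2c}\right\rceil,
\end{equation}
where
\begin{equation}
\label{eq:E}
\mathcal{E}(k)=\frac{\|x_k-x^\star\|^2}{2\tau_k^2}+\frac{\|y_{k-1}-y^\star\|^2}{2s^2}
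+\frac{\langle F(x_k-x_{k-1}),y_{k-1}-y^\star\rangle}{\tau_{k-1}}+\frac{\|x_k-x_{k-1}\|^2}{2\tau_{k-1}^2}.
\end{equation}
The purpose of this paper is to give a simpler proof of \eqref{eq:target}.

\subsection{The cost of a mixed term}

Most of the work in the existing proofs goes into the inner product that couples the primal and dual variables. \citet[Section~5.1]{cp} carry it through a telescoping sum, together with an increment that controls it. \citet{zs} collect these terms in \eqref{eq:E}. They compute an eight-term identity for $\mathcal{E}(k+1)-\mathcal{E}(k)$, show that a remainder in it is nonnegative, insert the optimality conditions, and finally bound $\mathcal{E}(k)$ from below.

Two other routes are known. The testing approach of \citet{valkonen}, also presented in \citep[Theorem~10.8]{cv}, builds on the proximal point interpretation of \citet{hy}. One multiplies the block preconditioner by a testing operator, arranges that the product is self-adjoint, compares consecutive products, and bounds them from below. Alternatively, one can embed \texttt{PDHG} into Douglas--Rachford splitting on a larger space and invoke the acceleration theorem of \citet{dy}; see \citep{ov,cmr}.

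\subsection{Acceleration: a sum of two squares}

In the acceleration setting, our Lyapunov function is
\begin{equation}
\label{eq:V-intro}
\mathcal{V}(k)=\frac{\|x_k-x^\star\|^2}{\tau_k^2}+\frac{1}{s^2}\left\|y_{k-1}+\frac{s^2}{\tau_{k-1}}F(x_k-x_{k-1})-y^\star\right\|^2 .
\end{equation}
Expanding the second square produces two mixed terms, and each optimality condition removes one of them. The first square is the quantity to be estimated. The proof therefore needs no difference identity, no lower bound for a quadratic form, no block operator, and no auxiliary space.

The corrected dual point in \eqref{eq:V-intro} is not our idea. For fixed step sizes it is the dual iterate of the \texttt{TriPD} algorithm of \citet[Theorem~II.5]{lfp}, who prove Fej\'er monotonicity in a block-diagonal norm, and \citet{fercoq} adopts this form of \texttt{PDHG} in order to simplify its analysis. \citet{acw} analyze a randomized coordinate method built on the same correction and obtain accelerated rates under one-sided strong convexity. These are the closest antecedents of our proof. The corrected point also plays the role of the multiplier when \texttt{PDHG} is written as a linearized \texttt{ADMM}, whose acceleration is studied by \citet{xu} and \citet{st}.

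What we add is a direct derivation by a single expansion, with one adjustable coefficient in the correction. This coefficient absorbs any mismatch between $\theta_k$ and $\tau_{k+1}/\tau_k$. When there is a mismatch, the corrected point depends on $x^\star$, so it is a tool of the analysis and no longer an iterate of a reformulated algorithm.

\subsection{Overview of contributions}

\citet{zs} treat three settings, each with its own Lyapunov function and difference identity. We treat all three with one computation.
\begin{itemize}
\item In Section~\ref{sec:acc} we prove \eqref{eq:target} at full strength. The entire proof consists of the optimality conditions \eqref{eq:opt}, the two displays in the proof of Lemma~\ref{lem:main}, and the substitution of the step sizes.

\item In Section~\ref{sec:one} we take $\theta_k=1$ and $\tau_k=1/(c(k+1))$. Here \citep[Theorem~3.2]{zs} gives an exponent that approaches $2$ as $c\to0^+$. We obtain $O(1/k^2)$ for every $c\le\mu$, and the sharp rate $O(k^{-2\mu/c})$ for $c>\mu$.

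\item In Section~\ref{sec:linear} we assume in addition that $g^\star$ is $\gamma$-strongly convex. For the same parameters and energy as in \citep[Theorem~5.2]{zs}, we improve the contraction factor from
\[
\left(1+\frac{2s\sqrt{\mu\gamma}}{1+s\|F\|}\right)^{-1}\qquad\text{to}\qquad\left(1+2s\sqrt{\mu\gamma}\right)^{-1}.
\]
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

Let $\mathcal{F}(\mathbb{R}^d)$ denote the proper, lower semi-continuous, convex functions on $\mathbb{R}^d$. This class is closed under conjugation~\citep{rock}.

\begin{defn}
For $\mu\ge0$, a function $h\in\mathcal{F}(\mathbb{R}^d)$ belongs to $\mathcal{S}_\mu(\mathbb{R}^d)$ if
\[
h(z')\ge h(z)+\langle p,z'-z\rangle+\frac{\mu}{2}\|z'-z\|^2\qquad\text{for all }z,z'\text{ and all }p\in\partial h(z).
\]
In particular, $\mathcal{S}_0(\mathbb{R}^d)=\mathcal{F}(\mathbb{R}^d)$.
\end{defn}

Exchanging $z$ and $z'$ and adding the two inequalities gives
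\begin{equation}
\label{eq:mono}
\langle p-p',z-z'\rangle\ge\mu\|z-z'\|^2\qquad\text{for }p\in\partial h(z),\ p'\in\partial h(z').
\end{equation}

\begin{defn}
A pair $(x^\star,y^\star)$ is a saddle point of \eqref{eq:saddle} if $x^\star$ minimizes $\Phi(\cdot,y^\star)$ and $y^\star$ maximizes $\Phi(x^\star,\cdot)$, that is, if
\[
-F^\top y^\star\in\partial f(x^\star),\qquad Fx^\star\in\partial g^\star(y^\star).
\]
\end{defn}

Throughout, $f\in\mathcal{S}_\mu(\mathbb{R}^{d_1})$ with $\mu>0$ and $g\in\mathcal{F}(\mathbb{R}^{d_2})$. As in \citep{zs}, a saddle point is assumed to exist, and we fix an arbitrary one. We write
\[
t_k=\frac1{\tau_k},\qquad u_k=x_k-x^\star,\qquad v_k=y_k-y^\star,\qquad
\overline{u}_{k+1}=\overline{x}_{k+1}-x^\star=(1+\theta_k)u_{k+1}-\theta_ku_k.
\]
We allow $\tau_0=\infty$, that is, $t_0=0$, which is what $\tau_k=1/(ck)$ prescribes at $k=0$. The step \eqref{eq:pdhg-x} is then still well defined, because $f$ is strongly convex.

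The minimizers in \eqref{eq:pdhg-x} and \eqref{eq:pdhg-y} satisfy
\[
t_k(x_k-x_{k+1})-F^\top y_k\in\partial f(x_{k+1}),\qquad
\frac{y_k-y_{k+1}}{\sigma_k}+F\overline{x}_{k+1}\in\partial g^\star(y_{k+1}).
\]
Comparing them with the saddle point by \eqref{eq:mono} gives, for all $k\ge0$,
\begin{subequations}
\label{eq:opt}
\begin{empheq}[left=\empheqlbrace]{align}
\langle Fu_{k+1},v_k\rangle&\le t_k\langle u_k,u_{k+1}\rangle-(t_k+\mu)\|u_{k+1}\|^2,\label{eq:P}\\
\|v_{k+1}\|^2&\le\langle v_{k+1},\,v_k+\sigma_kF\overline{u}_{k+1}\rangle.\label{eq:D}
\end{empheq}
\end{subequations}

\section{Acceleration settings: $\theta_k=\tau_{k+1}/\tau_k$ and $\tau_{k+1}\sigma_k=s^2$}
\label{sec:acc}

At first we assume only that, for some $s>0$,
\begin{equation}
\label{eq:standing}
\theta_k\sigma_k=s^2t_k\quad(k\ge0),\qquad s\|F\|\le1 .
\end{equation}
This holds in all three settings of the paper. Split the vector on the right of \eqref{eq:D} as
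\begin{equation}
\label{eq:split}
v_k+\sigma_kF\overline{u}_{k+1}=w_{k+1}+s^2t_{k+1}Fu_{k+1}.
\end{equation}
By \eqref{eq:standing}, this defines
\begin{equation}
\label{eq:w}
w_{k+1}=v_k+s^2F(a_ku_{k+1}-t_ku_k),\qquad\text{where}\quad a_k=\frac{\sigma_k}{s^2}+t_k-t_{k+1}.
\end{equation}
The Lyapunov function is
\begin{equation}
\label{eq:V}
\mathcal{V}(k)=t_k^2\|u_k\|^2+\frac{\|w_k\|^2}{s^2}\qquad(k\ge1).
\end{equation}

\begin{lemma}
\label{lem:main}
Assume \eqref{eq:standing}. If $k\ge1$ and $a_k\ge0$, then
\begin{equation}
\label{eq:main}
a_k(2t_k+2\mu-a_k)\|u_{k+1}\|^2+\frac{\|w_{k+1}\|^2}{s^2}\le\mathcal{V}(k).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Expand the square of \eqref{eq:w} using $s\|F\|\le1$, and then insert \eqref{eq:P}. The terms in $\langle u_k,u_{k+1}\rangle$ cancel:
\begin{align}
\frac{\|w_{k+1}\|^2}{s^2}
&\le\frac{\|v_k\|^2}{s^2}-2t_k\langle Fu_k,v_k\rangle+2a_k\langle Fu_{k+1},v_k\rangle+\|a_ku_{k+1}-t_ku_k\|^2\nonumber\\
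&\le\frac{\|v_k\|^2}{s^2}-2t_k\langle Fu_k,v_k\rangle+t_k^2\|u_k\|^2-a_k(2t_k+2\mu-a_k)\|u_{k+1}\|^2.\label{eq:half-x}
\end{align}
By \eqref{eq:D} and \eqref{eq:split} at index $k-1$, we have $\|v_k\|^2\le\langle v_k,w_k\rangle+s^2t_k\langle Fu_k,v_k\rangle$. Hence the first two terms in \eqref{eq:half-x} satisfy
\begin{equation}
\label{eq:half-y}
\frac{\|v_k\|^2}{s^2}-2t_k\langle Fu_k,v_k\rangle\le\frac{2\langle v_k,w_k\rangle-\|v_k\|^2}{s^2}\le\frac{\|w_k\|^2}{s^2},
\end{equation}
and \eqref{eq:main} follows.
\end{proof}

In the acceleration setting $\sigma_k=s^2t_{k+1}$ and $\theta_k=t_k/t_{k+1}$. Thus $\theta_k\sigma_k=s^2t_k$ and $a_k=t_k$, and \eqref{eq:V} is the function \eqref{eq:V-intro}. Lemma~\ref{lem:main} shows that, for $k\ge1$,
\begin{equation}
\label{eq:decrease}
\mathcal{V}(k+1)\le\mathcal{V}(k)\qquad\text{whenever}\qquad t_{k+1}^2\le t_k^2+2\mu t_k .
\end{equation}
The choice $t_k=ck$ now gives the main theorem.

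\begin{theorem}
\label{thm:main}
Let $f\in\mathcal{S}_\mu(\mathbb{R}^{d_1})$, $g\in\mathcal{F}(\mathbb{R}^{d_2})$, $c\in(0,\mu)$, and $s>0$ with $s\|F\|\le1$. Run \eqref{eq:pdhg} with any $\tau_0\in(0,\infty]$ and
\[
\tau_{k+1}=\frac1{c(k+1)},\qquad\sigma_k=cs^2(k+1),\qquad\theta_k=\frac{\tau_{k+1}}{\tau_k}\qquad(k\ge0).
\]
Then, for all $k\ge K_0=\lceil c/(2\mu-2c)\rceil$,
\begin{equation}
\label{eq:rate}
\|x_k-x^\star\|^2\le\frac{\mathcal{V}(K_0)}{c^2k^2}\le\frac{2\mathcal{E}(K_0)}{c^2k^2},
\end{equation}
with $\mathcal{E}$ as in \eqref{eq:E}. In particular, if $c\le2\mu/3$, then $K_0=1$ and $\|x_k-x^\star\|^2\le2\mathcal{E}(1)/(c^2k^2)$ for all $k\ge1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The condition in \eqref{eq:decrease} reads $c(2k+1)\le2\mu k$, which means $k\ge K_0$. For such $k$ we therefore have $c^2k^2\|u_k\|^2\le\mathcal{V}(k)\le\mathcal{V}(K_0)$. Since $a_k=t_k$, the first line of \eqref{eq:half-x}, which is valid for every $k\ge0$, says precisely that $\mathcal{V}(k+1)\le2\mathcal{E}(k+1)$.
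\end{proof}

\begin{remark}
The original rule $\theta_k=(1+2\mu\tau_k)^{-1/2}$ of \citet{cp} is the case of equality in the condition of \eqref{eq:decrease}. For that rule we get $\|x_k-x^\star\|^2\le\tau_k^2\,\mathcal{V}(1)$ for all $k\ge1$.
\end{remark}

\begin{remark}
Our proof starts from the same facts as the earlier ones, namely \eqref{eq:opt} and the bound on $s\|F\|$, and their Lyapunov functions appear in it as intermediate expressions. Let
\[
\mathcal{Q}(k)=t_k^2\|u_k\|^2-2t_k\langle Fu_k,v_k\rangle+\frac{\|v_k\|^2}{s^2},
\]
which is the non-diagonal form underlying the proximal point approach. In Theorem~\ref{thm:main}, the inequalities \eqref{eq:half-x} and \eqref{eq:half-y} give
\[
\mathcal{V}(k+1)\le2\mathcal{E}(k+1)\le\mathcal{Q}(k)\le\mathcal{V}(k)\qquad(k\ge K_0).
\]
An induction on $\mathcal{E}$ or $\mathcal{Q}$ must be followed by a further estimate that isolates $\|u_k\|^2$. An induction on $\mathcal{V}$ needs none.
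\end{remark}

\section{The case: $f\in\mathcal{S}_\mu(\mathbb{R}^{d_1})$ and $\theta_k=1$}
\label{sec:one}

This section and the next apply the same computation to the other settings of \citep{zs}. For $c>0$, take
\begin{equation}
\label{eq:steps-one}
\tau_k=\frac1{c(k+1)},\qquad\sigma_k=cs^2(k+1),\qquad\theta_k=1.
\end{equation}
Then $\theta_k\sigma_k=s^2t_k$ again, and the only change is that $a_k=ck=t_k-c$.

\begin{theorem}
\label{thm:one}
Let $f\in\mathcal{S}_\mu(\mathbb{R}^{d_1})$, $g\in\mathcal{F}(\mathbb{R}^{d_2})$, $s\|F\|\le1$, and $\beta=\min(1,\mu/c)$. With the parameters \eqref{eq:steps-one}, the iterates of \eqref{eq:pdhg} satisfy, for all $k\ge1$,
\[
\|x_k-x^\star\|^2\le\frac{6\,\mathcal{V}(1)}{c^2k^{2\beta}},\qquad\text{where}\quad
\mathcal{V}(1)=4c^2\|u_1\|^2+\frac{\|v_0-cs^2Fu_0\|^2}{s^2}.
\]
In particular, the rate is $O(1/k^2)$ whenever $c\le\mu$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
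The coefficient of $\|u_{k+1}\|^2$ in \eqref{eq:main} equals $c^2k(k+2+2\mu/c)$, which is at least $c^2k(k+2+2\beta)$. This last number is smaller than $t_{k+1}^2=c^2(k+2)^2$, because $\beta\le1$. Hence, for $k\ge1$,
\[
\mathcal{V}(k+1)\le\frac{(k+2)^2}{k(k+2+2\beta)}\,\mathcal{V}(k)\le\frac{k+2}{k}\left(\frac{k+2}{k+4}\right)^{\beta}\mathcal{V}(k),
\]
where the second step is Bernoulli's inequality $(1+z)^\beta\le1+\beta z$ at $z=2/(k+2)$. Both factors telescope, so
\[
c^2(k+1)^2\|u_k\|^2\le\mathcal{V}(k)\le\frac{k(k+1)}{2}\left(\frac{12}{(k+2)(k+3)}\right)^{\beta}\mathcal{V}(1)\le\frac{6(k+1)^2}{k^{2\beta}}\,\mathcal{V}(1).\qedhere
\]
\end{proof}

For $c\ge\mu$ the exponent is sharp. Take $f=\frac\mu2\|\cdot\|^2$, $g=0$, $y_0=0$ and $x_0\ne0$. Then $y_k=0$ and $x_{k+1}=\frac{k+1}{k+1+\mu/c}\,x_k$, so $\|x_k-x^\star\|^2$ has exact order $k^{-2\mu/c}$.

For comparison, \citet[Theorem~3.2]{zs} assume $c<2\mu$ and $s\|F\|<1$, and obtain the exponent $1+\alpha$, where
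\[
\alpha=\min\left(\frac{2\mu-c}{s+c},\frac{1}{1+cs\|F\|^2}\right).
\]
If $F\ne0$, then $1+\alpha<2\beta$. Their statement involves the energy
\begin{equation}
\label{eq:H}
\mathcal{H}(k)=\frac{\|u_k\|^2}{2\tau_k}+\frac{\|v_k\|^2}{2\sigma_k}-\langle Fu_k,v_k\rangle .
\end{equation}
Whenever $\tau_k\sigma_k=s^2$, we have $2t_k\mathcal{H}(k)=\mathcal{Q}(k)$, and Young's inequality gives
\begin{equation}
\label{eq:equiv}
(1-s\|F\|)\left(\frac{\|u_k\|^2}{\tau_k}+\frac{\|v_k\|^2}{\sigma_k}\right)\le2\mathcal{H}(k)\le(1+s\|F\|)\left(\frac{\|u_k\|^2}{\tau_k}+\frac{\|v_k\|^2}{\sigma_k}\right).
\end{equation}

\begin{remark}
Their explicit bounds, which may be smaller than ours for small $k$, also follow from \eqref{eq:half-x} and \eqref{eq:half-y}. Fix $k\ge0$. Since $(x_{k+1},y_{k+1})$ does not depend on $\tau_{k+1}$, we may perform the splitting \eqref{eq:split} with $t_k$ in place of $t_{k+1}$, so that $a_k=t_k$. Combining \eqref{eq:half-x} with \eqref{eq:half-y} at index $k+1$ and dividing by $2t_k$ gives
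\[
\left(\frac{t_k}{2}+\mu\right)\|u_{k+1}\|^2+\frac{\|v_{k+1}\|^2}{2\sigma_k}-\langle Fu_{k+1},v_{k+1}\rangle\le\mathcal{H}(k).
\]
From here we argue as they do. By \eqref{eq:steps-one},
\[
\mathcal{H}(k)-\mathcal{H}(k+1)\ge\frac{2\mu-c}{2}\|u_{k+1}\|^2+\frac{\|v_{k+1}\|^2}{2cs^2(k+1)(k+2)}\ge\frac{\alpha}{k+2}\,\mathcal{H}(k+1),
\]
where the last step uses $|\langle Fu,v\rangle|\le\frac{s(k+2)}{2}\|u\|^2+\frac{\|F\|^2}{2s(k+2)}\|v\|^2$. Since $\Gamma(1+\alpha)\le1$ for $0<\alpha\le1$, it follows that
\[
\mathcal{H}(k)\le\mathcal{H}(0)\prod_{j=2}^{k+1}\frac{j}{j+\alpha}\le\frac{(1+\alpha)(k+1)!}{\Gamma(k+2+\alpha)}\,\mathcal{H}(0).
\]
Then \eqref{eq:equiv} yields
\[
\|u_k\|^2\le\frac{1+s\|F\|}{1-s\|F\|}\cdot\frac{(1+\alpha)\,k!}{\Gamma(k+2+\alpha)}\left(\|u_0\|^2+\frac{\|v_0\|^2}{c^2s^2}\right).
\]
\end{remark}

\section{The case: $f\in\mathcal{S}_\mu(\mathbb{R}^{d_1})$ and $g^\star\in\mathcal{S}_\gamma(\mathbb{R}^{d_2})$}
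\label{sec:linear}

Now let $g^\star$ be $\gamma$-strongly convex with $\gamma>0$. We use the constant parameters of \citep[Theorem~5.2]{zs},
\begin{equation}
\label{eq:steps-linear}
\tau=s\sqrt{\frac\gamma\mu},\qquad\sigma=s\sqrt{\frac\mu\gamma},\qquad\theta=1,
\end{equation}
and put $t=1/\tau$ and $q=1+2s\sqrt{\mu\gamma}$. Then $a_k=t$ and $q=1+2\mu\tau=1+2\gamma\sigma$. The additional strong convexity affects only \eqref{eq:half-y}, which gains a factor $1/q$.

\begin{lemma}
\label{lem:linear}
If $s\|F\|\le1$, the energy \eqref{eq:H} satisfies $\mathcal{H}(k+1)\le\mathcal{H}(k)/q$ for all $k\ge0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
By \eqref{eq:mono}, the left side of \eqref{eq:D} may now be multiplied by $1+\gamma\sigma$. Thus \eqref{eq:half-y} at index $k+1$ becomes
\[
\frac{\|v_{k+1}\|^2}{s^2}-2t\langle Fu_{k+1},v_{k+1}\rangle\le\frac{2\langle v_{k+1},w_{k+1}\rangle-q\|v_{k+1}\|^2}{s^2}\le\frac{\|w_{k+1}\|^2}{qs^2}.
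\]
Inequality \eqref{eq:half-x} holds for all $k\ge0$, and its last coefficient is $t(t+2\mu)=qt^2$. Therefore
\[
q\,\mathcal{Q}(k+1)\le qt^2\|u_{k+1}\|^2+\frac{\|w_{k+1}\|^2}{s^2}\le\mathcal{Q}(k).
\]
Since $\mathcal{Q}=2t\mathcal{H}$, this is the claim.
\end{proof}

For the parameters \eqref{eq:steps-linear}, the sum $\|u_k\|^2/\tau+\|v_k\|^2/\sigma$ in \eqref{eq:equiv} equals $(\mu\|u_k\|^2+\gamma\|v_k\|^2)/(s\sqrt{\mu\gamma})$. Iterating Lemma~\ref{lem:linear} and applying \eqref{eq:equiv} at indices $0$ and $k$ proves the following theorem.

\begin{theorem}
\label{thm:linear}
Let $f\in\mathcal{S}_\mu(\mathbb{R}^{d_1})$, $g^\star\in\mathcal{S}_\gamma(\mathbb{R}^{d_2})$, and $s\|F\|<1$. With the parameters \eqref{eq:steps-linear}, we have $\mathcal{H}(k)\le(1+2s\sqrt{\mu\gamma})^{-k}\,\mathcal{H}(0)$ for all $k\ge0$, and
\[
\mu\|x_k-x^\star\|^2+\gamma\|y_k-y^\star\|^2\le\frac{1+s\|F\|}{1-s\|F\|}\cdot\frac{\mu\|x_0-x^\star\|^2+\gamma\|y_0-y^\star\|^2}{(1+2s\sqrt{\mu\gamma})^{k}}.
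\]
\end{theorem}

Both bounds imply the corresponding ones in \citep[Theorem~5.2]{zs}, and the contraction factor is strictly smaller whenever $F\ne0$.

\section{Conclusion and discussion}

The $O(1/k^2)$ rate of accelerated \texttt{PDHG} follows from expanding a single square, once the dual error is measured at the corrected point. The cancellation in this expansion uses only that the product $\theta_k\tau_k\sigma_k$ is constant. The finer relation $\theta_k=\tau_{k+1}/\tau_k$ determines the coefficient $a_k$, but Theorem~\ref{thm:one} shows that it is not needed for the rate.

The functions $f$ and $g^\star$ entered the estimates only through \eqref{eq:mono}, and the dimension played no role. The proofs therefore remain valid in real Hilbert spaces, with $F$ bounded and with $\partial f$ and $\partial g^\star$ replaced by maximally monotone operators having the same moduli of strong monotonicity. We have considered only distances to the saddle point. It would be interesting to know whether the splitting \eqref{eq:split} with $a_k\ne t_k$ also gives accelerated bounds for the restricted duality gap, where the comparison point is no longer a solution.

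\end{document}
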